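# Clause Predictions Solve Max-E3SAT Exactly: A Sharp Occurrence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Clause Advice model, every occurrence of a variable comes with a bit that agrees with an optimal assignment with probability $(1+\varepsilon)/2$. The model was introduced to improve the $7/8$ approximation for Max-E3SAT. We ask when it makes the problem *exactly* solvable.

If each bit is wrong with probability at most $2\%$, we find an optimal assignment of every weighted formula in polynomial time. For weak advice, we show that the complexity changes sharply when every variable occurs about
$$4\ln(1/\varepsilon)/\varepsilon^2$$
times, regardless of the size of the formula. Above this threshold we compute the optimal value in polynomial time. We also find an optimal assignment, provided that the advice describes a uniformly random one. Below the threshold, both tasks are impossible under the randomized Exponential Time Hypothesis. If an adversary chooses which optimal assignment the advice describes, we find an optimal assignment with the constant $9/2$ in place of $4$.

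## 1 Introduction

Noisy predictions of an optimal solution can improve approximation algorithms for NP-hard constraint satisfaction problems (Cohen-Addad et al., 2024; Ghoshal et al., 2025). For Max-E3SAT, the best factor without predictions is $7/8$ unless $P=NP$ (Håstad, 2001). The manuscript *Using Clause Predictions for Learning-Augmented Constraint Satisfaction* (Anonymous) attaches a prediction to every clause and obtains $7/8+\Theta(\varepsilon^2/\log(1/\varepsilon))$.

That algorithm takes a majority vote for each variable with at least $10\,T(\varepsilon)$ occurrences, where
$$T(\varepsilon)=\ln(1/\varepsilon)/\varepsilon^2.$$
When occurrences are bounded, a constant fraction of these votes are wrong. To make all $n$ votes correct, one needs on the order of $\log n/\varepsilon^2$ occurrences per variable. Some loss in the objective may therefore seem unavoidable.

However, Clause Advice has a special feature. An error at a variable with $d$ occurrences affects at most $2d$ other variables, while its probability is exponentially small in $d$. The formula cannot make a variable more connected without making it more predictable. This suggests three questions.

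**Question 1:** *Can clause predictions with a constant error rate solve every Max-E3SAT instance exactly?*

**Question 2:** *When the predictions are weak, how many occurrences per variable make exact optimization tractable?*

**Question 3:** *Are these occurrences necessary, and could one prediction per variable do the same job?*

### 1.1 Our Contributions and Discussion of Results

**Definition 1.1** (Clause Advice; Anonymous). *Let $x^*\in\{\pm1\}^n$ be an optimal assignment. For every clause and every variable $v$ in it, the algorithm receives a bit equal to $x^*_v$ with probability $(1+\varepsilon)/2$ and to $-x^*_v$ otherwise.*

We take all bits to be independent given $x^*$, including the three bits of one clause. Throughout, $\varepsilon\in(0,1)$ is a fixed, known rational number.

**Contribution Towards Question 1.** The answer is yes.

**Theorem 1.2.** *Suppose that either*

- *$\varepsilon\ge0.96$, or*
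- *$c>9/2$, $\varepsilon$ is sufficiently small in terms of $c$, and every variable occurs at least $c\,T(\varepsilon)$ times.*

*There is a deterministic polynomial-time algorithm that, given a weighted Max-E3SAT formula and Clause Advice about any optimal assignment, outputs an optimal assignment with probability $1-O(1/n)$.*

The first case assumes nothing about satisfiability, occurrences, weights or the number of optimal assignments. The second case includes the cutoff $10\,T(\varepsilon)$, where the earlier analysis of the majority vote gives the factor $1-\varepsilon^5$. The output need not be $x^*$, which the advice generally does not determine.

**Contribution Towards Question 2.** For two forms of exact optimization, we lower the constant to $4$.

**Theorem 1.3.** *Suppose that either*

- *$\varepsilon\ge0.9$, or*
- *$c>4$, $\varepsilon$ is sufficiently small in terms of $c$, and every variable occurs at least $c\,T(\varepsilon)$ times.*

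*Given a weighted Max-E3SAT formula and Clause Advice, each of the following tasks can be solved in polynomial time with probability $1-O(1/n)$.*

*(a) Compute the optimal value, when $x^*$ is an arbitrary optimal assignment.*

*(b) Find an optimal assignment, when $x^*$ is a uniformly random optimal assignment.*

The formula is worst-case in both parts. In particular, part (b) covers formulas with a unique optimal assignment.

**Contribution Towards Question 3.** The constant $4$ is the right one. Recall that Label Advice gives one bit of bias $\varepsilon$ per variable, and Variable Subset Advice reveals each variable with probability $\varepsilon$.

**Theorem 1.4.** *Assume the randomized Exponential Time Hypothesis (ETH). Let $0<c<4$ and let $\varepsilon$ be sufficiently small. No polynomial-time algorithm with Clause Advice solves task (a) or task (b) with probability $2/3$, even on unweighted formulas in which every variable occurs at least $c\,T(\varepsilon)$ times.*

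*With Label Advice or Variable Subset Advice, both tasks are hard in the same sense for every $\varepsilon<1$ and every constant lower bound on the number of occurrences.*

Thus tasks (a) and (b) have threshold $(4+o(1))\,T(\varepsilon)$ as $\varepsilon\to0$. For finding an assignment when an adversary chooses among several optima, our results leave the constant between $4$ and $9/2$. The polynomials have large degree, of order $1/\varepsilon^2$ for fixed $c$, and we make no claim of practicality.

**Organization.** Section 2 presents the algorithms, and Section 3 lists open problems. Appendix A discusses related work. Appendix B proves Theorems 1.2 and 1.3, Appendix C proves the lemmas of Section 2, and Appendix D proves Theorem 1.4.

### 1.2 Technical Overview

Call an assignment *plausible* if it agrees with more than half of the advice on every connected set of variables with more than $L=O(\log n)$ occurrences in total. A union bound shows that $x^*$ is plausible. This is a Peierls argument, of the kind used for sparse codes by Kovalev & Pryadko (2013) and Gottesman (2014). Two plausible assignments cannot be opposite on a large connected set, so their disagreement splits into small components.

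We use this fact inside a linear program. As in Sherali & Adams (1990), its unknowns are consistent local distributions. We keep only neighborhoods of small connected sets, so the program has polynomial size, and we impose plausibility as a linear constraint. Every feasible point then behaves like $x^*$ with some small components flipped. No flip improves an optimal assignment, so the program has no integrality gap.

To obtain an assignment, we must choose among the optima. The optimum that agrees most with the advice is plausible when $c>9/2$. For task (b), we instead sample from the posterior distribution, computing its marginals with the same program. The idea of certifying marginals by a linear program and a local coupling is due to Moitra (2019). The swap we use in the analysis is that of disagreement percolation (van den Berg, 1993).

For hardness, we store one bit in a block of $2h+1=\Theta(d)$ variables, of which either $h$ or $h+1$ are true. The bit is a linear function of the block. Any bounded-degree quadratic objective in such bits therefore costs only $O(h)$ occurrences per variable. With $d$ occurrences, the advice leaves roughly $de^{-\varepsilon^2d/2}$ variables of a block undecided. At $d=c\,T(\varepsilon)$ with $c<4$, this number tends to infinity, and the stored bit is hidden. We enumerate the few bits that leak, as Ghoshal et al. (2025) do for subset advice.

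### 1.3 Preliminaries and Notation

A formula $\phi$ has variables $1,\dots,n$ and $m$ clauses with nonnegative rational weights. Each clause contains three distinct variables. Let $f_\phi(x)$ be the weight satisfied by $x$, and let $OPT=\max f_\phi$. Variable $v$ occurs in $occ(v)\ge1$ clauses.

Two variables are *adjacent* if they share a clause. Connected sets are always nonempty. For a set $S$, let $\Gamma(S)$ consist of $S$ and its neighbors, and let $\mathrm{vol}(S)=\sum_{v\in S}occ(v)$. We write $\sigma^S$ for the assignment $\sigma$ with the variables in $S$ flipped.

Let $Y_v$ be the sum of the advice bits for $v$. For an assignment $\sigma$ defined on $S$, put
$$\mathrm{sc}_\sigma(S)=\sum_{v\in S}\sigma_vY_v,\qquad \ell(S)=\mathrm{sc}_{x^*}(S).$$

A function is *clause-local* if it is a sum of terms, each depending only on the variables of one clause. For such a function $g$, the difference $g(x^K)-g(x)$ depends only on the restriction of $x$ to $\Gamma(K)$.

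## 2 Exact Algorithms for Max-E3SAT with Clause Advice

The proofs for this section appear in Appendix C. We begin by counting connected sets without any upper bound on occurrences.

**Lemma 2.1.** *Let $z>0$ and $a_v\ge0$ satisfy $a_v(1+z)^{2occ(v)-2}\le z$ for every $v$. Then*
$$\sum_{S\text{ connected}}\ \prod_{v\in S}a_v\le nz(1+z)^2.$$

Given a parameter $L$, call a connected set *small* if its volume is at most $L$, and *large* otherwise. Both terms include connectedness.

**Lemma 2.2.** *One can choose $L=O(\log n)$, with the constant depending only on $\varepsilon$ and $c$, so that the following hold for every fixed $x^*$.*

*(i) Under the hypotheses of Theorem 1.3, the expected number of large sets $S$ with $\ell(S)\le0$ is at most $n^{-5}$.*

*(ii) Under the hypotheses of Theorem 1.2, the expected number of large sets that can be written as $A\cup B$ with $\ell(A)\le0$ and $\ell(B)\le0$ is at most $n^{-5}$.*

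Fix this $L$. An assignment $x$ is *plausible* if $\mathrm{sc}_x(S)>0$ for every large $S$.

**Definition 2.3.** *A* window *is a subset of the variables of a clause, or a subset of $\Gamma(K)$ for a small set $K$. A* local distribution *$\nu$ consists of a probability distribution $\nu_Q$ on $\{\pm1\}^Q$ for every window $Q$, such that $\nu_{Q'}$ is the marginal of $\nu_Q$ whenever $Q'\subseteq Q$. Define*
$$\mathrm{bad}(\nu)=\sum_{S\text{ a large window}}\ \Pr_{\sigma\sim\nu_S}[\mathrm{sc}_\sigma(S)\le0].$$

We write $\nu(\sigma)$ for the probability of an assignment $\sigma$ to a window. For clause-local $g$, we define $\mathbb E_\nu g$ term by term. Both $\mathbb E_\nu g$ and $\mathrm{bad}(\nu)$ are linear in $\nu$. Every distribution on full assignments, including a point mass, gives a local distribution.

Local distributions form a polytope of polynomial size. Indeed, Lemma 2.1 with $a_v=4^{-occ(v)}$ and $z=1$ shows that there are at most $4^{L+1}n$ small sets. They can be listed by adding one neighbor at a time, and each has $|\Gamma(K)|\le3L$.

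The next lemma is our main tool. It does not require either local distribution to come from a distribution on full assignments.

**Lemma 2.4.** *Let $\nu,\nu'$ be local distributions, let $U$ be a nonempty set of variables from one clause, and let $F:\{\pm1\}^U\to[0,1]$. Then $\mathbb E_\nu F-\mathbb E_{\nu'}F$ differs by at most $\mathrm{bad}(\nu)+\mathrm{bad}(\nu')$ from*
$$\sum_{\substack{K\text{ small}\\K\cap U\ne\emptyset}}\ \sum_{\sigma\in\{\pm1\}^{\Gamma(K)}}\nu(\sigma)\,\nu'(\sigma^K)\,\big(F(\sigma)-F(\sigma^K)\big).\tag{1}$$

The sum is well defined because $U\subseteq\Gamma(K)$ whenever $K$ meets $U$.

**Corollary 2.5.** *Let $g$ be clause-local, and suppose that it has a plausible maximizer $\hat x$. Then*
$$\max\{\mathbb E_\nu g:\mathrm{bad}(\nu)=0\}=g(\hat x).$$
*If $\hat x$ is the only maximizer of $g$, then every optimal $\nu$ satisfies $\mathbb E_\nu x_v=\hat x_v$ for all $v$.*

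For task (b), we add linear constraints that the posterior distribution satisfies. Put $r=(1+\varepsilon)/(1-\varepsilon)$. For a prefix $\tau\in\{\pm1\}^{i-1}$, let $\mathcal P(\tau)$ be the polytope of local distributions with the following properties.

- **(P1)** $\mathrm{bad}(\nu)\le n^{-3}$.
- **(P2)** $\mathbb E_\nu x_j=\tau_j$ for all $j<i$.
- **(P3)** For every small $K\subseteq\{i,\dots,n\}$ and every $\sigma\in\{\pm1\}^{\Gamma(K)}$:
  - if flipping $K$ in $\sigma$ increases $f_\phi$, then $\nu(\sigma)=0$;
  - if it leaves $f_\phi$ unchanged, then $\nu(\sigma^K)=r^{-\mathrm{sc}_\sigma(K)}\nu(\sigma)$.

**Corollary 2.6.** *Any $\nu,\nu'\in\mathcal P(\tau)$ satisfy $|\nu(x_i=1)-\nu'(x_i=1)|\le2n^{-3}$.*

### 2.1 The Main Algorithms

Either algorithm stops and reports failure if a program is infeasible or its output is not an assignment.

**Algorithm 1** CLOSEST-OPTIMUM

1. Scale the clause weights to integers.
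2. Set $g(x)=(6m+2)f_\phi(x)+\sum_{v=1}^n(Y_v+2^{-v})x_v$.
3. Find a local distribution $\nu$ maximizing $\mathbb E_\nu g$ subject to $\mathrm{bad}(\nu)=0$.
4. Return $(\mathbb E_\nu x_1,\dots,\mathbb E_\nu x_n)$.

**Algorithm 2** SAMPLE-OPTIMUM

1. Start with the empty prefix $\tau$.
2. For $i=1,\dots,n$, find any $\nu\in\mathcal P(\tau)$ and append to $\tau$ a bit drawn from $\nu_{\{i\}}$.
3. Return $\tau$.

**Proof Sketch of Theorems 1.2 and 1.3.** The function $g$ has a unique maximizer. It is optimal for $\phi$, and Lemma 2.2(ii) shows that it is plausible. Corollary 2.5 then shows that Algorithm 1 finds it. For task (a), we apply the same corollary to $f_\phi$ and $x^*$, which needs only Lemma 2.2(i). For task (b), the conditioned posterior usually lies in $\mathcal P(\tau)$, so Corollary 2.6 shows that Algorithm 2 nearly samples from it. Appendix B gives the full proofs.

## 3 Conclusion and Open Problems

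Clause predictions with a small constant error rate make Max-E3SAT exactly solvable. For weak predictions, the scale $\ln(1/\varepsilon)/\varepsilon^2$, including its logarithm, is where exact optimization becomes tractable. Three questions remain.

1. Can an optimal assignment be found for $4<c\le9/2$ when an adversary chooses $x^*$? The optimal value can already be computed there.
2. What is the least $\varepsilon$ that suffices for all formulas? Under randomized ETH it is positive, and it is at most $0.96$.
3. Above the threshold, is there an algorithm whose exponent does not depend on $\varepsilon$?

## References

Anonymous. Using clause predictions for learning-augmented constraint satisfaction. Manuscript under review.

I. Attias, X. Gao, and L. Reyzin. Learning-augmented algorithms for Boolean satisfiability. arXiv:2505.06146, 2025.

E. Bampis, B. Escoffier, D. Fotakis, P. Patsilinakos, and M. Xefteris. Polynomial time learning augmented algorithms for NP-hard permutation problems. *ICML*, 2025.

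E. Bampis, B. Escoffier, D. Fotakis, G. Mitropoulos, and M. Xefteris. What to predict for efficient scheduling on parallel machines. arXiv:2611.13980, 2026.

T. Belova, Y. Dementiev, and D. Sagunov. Learning augmented exact exponential algorithms. arXiv:2606.18807, 2026.

V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, and D. Panigrahi. Learning-augmented approximation algorithms for maximum cut and related problems. *NeurIPS*, 2024.

A. Duc, S. Dziembowski, and S. Faust. Unifying leakage models: From probing attacks to noisy leakage. *EUROCRYPT*, 2014.

S. Ghoshal, K. Makarychev, and Y. Makarychev. Constraint satisfaction problems with advice. *SODA*, 2025.

D. Gottesman. Fault-tolerant quantum computation with constant overhead. *Quantum Information and Computation*, 14, 2014.

J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4), 2001.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

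D. S. Johnson and M. Szegedy. What are the least tractable instances of max independent set? *SODA*, 1999.

A. Kovalev and L. Pryadko. Fault tolerance of quantum low-density parity check codes with sublinear distance scaling. *Physical Review A*, 87, 2013.

*Minimum-weight decoding of general qLDPC codes with linear expected sequential time and logarithmic expected parallel time.* arXiv:2612.37329, 2026.

A. Moitra. Approximate counting, the Lovász local lemma, and inference in graphical models. *Journal of the ACM*, 66(2), 2019.

H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3), 1990.

M. Soltanalian. From NP-hardness to exact tractability through sample abundance. arXiv:2611.34734, 2026.

J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics*, 152, 1993.

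## A Other Related Works

Attias et al. (2025) use subset advice to speed up exact algorithms for $k$-SAT, reaching subexponential time for 3-SAT when $\varepsilon\ge1/2$. They also prove ETH-hardness for small $\varepsilon$. These results concern satisfiability, whereas Theorem 1.4 concerns optimization. Belova et al. (2026) use noisy predictions to improve exponential running times.

Exact polynomial-time algorithms with predictions are known for certain permutation and scheduling problems (Bampis et al., 2025; 2026). Soltanalian (2026) obtains exact optima for random planted parity and clause instances of logarithmic mean degree, given additional noisy readings. That work also exploits small disagreement components. Our formulas are worst-case, and each variable may receive only a constant number of bits.

Small error clusters are a standard tool for sparse linear codes, including recent efficient minimum-weight decoding (arXiv:2612.37329). There, every violated check indicates a nearby error. In Max-E3SAT, even $x^*$ may violate a constant fraction of the clauses.

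In Appendix D we simulate noisy observations by occasional exact ones. This step comes from the study of side-channel leakage (Duc et al., 2014).

## B Omitted Proofs of Main Theorems 1.2 and 1.3

*Proof of Theorem 1.2.* The second summand of $g$ has absolute value less than $3m+1$. Differences between values of $\sum_vY_vx_v$ are even integers. Finally, $\sum_v2^{-v}x_v$ is injective and has absolute value less than $1$. Hence $g$ has a unique maximizer $\hat x$. It is optimal for $\phi$, and among optimal assignments it maximizes $\sum_vY_vx_v$. By Corollary 2.5, it suffices to show that $\hat x$ is plausible with high probability.

Let $D$ be the set on which $\hat x$ and $x^*$ differ, and let $A$ be any union of connected components of $D$. A clause meeting $A$ contains no variable of $D\setminus A$. Checking each clause separately gives
$$f_\phi(\hat x^A)+f_\phi\big((x^*)^A\big)=f_\phi(\hat x)+f_\phi(x^*)=2\,OPT.$$
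Thus $\hat x^A$ is optimal. The choice of $\hat x$ now gives $\mathrm{sc}_{\hat x}(A)\ge0$, that is, $\ell(A)\le0$.

Suppose that $\mathrm{sc}_{\hat x}(S)\le0$ for a large set $S$. Let $A$ be the union of the components of $D$ that meet $S$, and put $B=A\triangle S$. Since $S\cap A=S\cap D$,
$$\ell(B)=\ell(A)+\ell(S\setminus A)-\ell(S\cap A)=\ell(A)+\mathrm{sc}_{\hat x}(S)\le0.$$
The set $A\cup B=A\cup S$ is connected and large. By Lemma 2.2(ii), such a set exists with probability at most $n^{-5}$. □

*Proof of Theorem 1.3.* **(a)** By Lemma 2.2(i), $x^*$ is plausible with probability at least $1-n^{-5}$. In that case Corollary 2.5 gives $\max\{\mathbb E_\nu f_\phi:\mathrm{bad}(\nu)=0\}=OPT$.

**(b)** Let $\mu$ be the conditional distribution of $x^*$ given the advice. It is supported on the optimal assignments, where it is proportional to $\prod_vr^{x_vY_v/2}$. Therefore $\mu(\cdot\mid\tau)$ satisfies (P2) and (P3) for every prefix $\tau$ of positive probability.

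Draw $X\sim\mu$ one coordinate at a time. The advice and $X$ have the same joint distribution as the advice and $x^*$. By Lemma 2.2(i) and the tower property,
$$\mathbb E\big[\mathrm{bad}\big(\mu(\cdot\mid X_1,\dots,X_{i-1})\big)\big]\le n^{-5}\qquad(1\le i\le n).$$
By Markov's inequality and a union bound, all $n$ of these conditional distributions satisfy (P1) with probability at least $1-1/n$.

Couple Algorithm 2 with the drawing of $X$. Suppose that both have produced the prefix $\tau$, and that $\mu(\cdot\mid\tau)$ satisfies (P1). Then $\mu(\cdot\mid\tau)\in\mathcal P(\tau)$, so the program is feasible. By Corollary 2.6, the next bits can be coupled to differ with probability at most $2n^{-3}$. The algorithm therefore returns the optimal assignment $X$ with probability at least $1-1/n-2/n^2$. □

## C Omitted Proofs of Section 2

*Proof of Lemma 2.1.* Fix $v$, and form a tree whose root is labeled $v$. A node labeled $u$ has one child for each pair $(C,u')$ such that $C$ is a clause containing $u$ and $u'\ne u$ is a variable of $C$. The child is labeled $u'$ and is *reached through* $C$. At a non-root node, we omit the clause through which that node was reached. Thus the root has $2occ(v)$ children, and any other node labeled $u$ has $2occ(u)-2$.

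The weight of a finite subtree is the product of $a_u$ over the labels of its nodes. By induction on a bound on the height, the subtrees whose top is a given non-root node labeled $u$ have total weight at most $a_u(1+z)^{2occ(u)-2}\le z$. Those containing the root therefore have total weight at most $a_v(1+z)^{2occ(v)}\le z(1+z)^2$.

Every connected $S\ni v$ is the label set of such a subtree with distinct labels. To see this, run breadth-first search in $S$ from $v$. If $u$ is discovered through $C$, then all variables of $C\cap S$ are discovered before $u$ is processed. Hence no child of $u$ uses $C$. Summing over $v$ proves the lemma. □

*Proof of Lemma 2.2.* Put $\delta=(1-\varepsilon)/2$ and $\ell_v=x^*_vY_v$. The variables $\ell_v$ are independent. For $0<t\le1$,
$$\mathbb E\,t^{\ell_v}=\psi(t)^{occ(v)},\qquad\text{where }\psi(t)=(1-\delta)t+\delta/t.$$
The minimum of $\psi$ is $\beta=\sqrt{1-\varepsilon^2}$. By Markov's inequality, a fixed set $S$ has $\ell(S)\le0$ with probability at most $\prod_{v\in S}\alpha_1(occ(v))$, where $\alpha_1(d)=\beta^d$.

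For (ii), if $S=A\cup B$ with $\ell(A),\ell(B)\le0$, then
$$\sum_{v\in S}\min(\ell_v,2\ell_v)\le\ell(A)+\ell(B)\le0.$$
The left side does not depend on $A$ or $B$. So such a decomposition exists with probability at most $\prod_{v\in S}\alpha_2(occ(v))$, where for $occ(v)=d$,
$$\alpha_2(d)=\mathbb E\max(t^{\ell_v},t^{2\ell_v})\le\psi(t)^d+\psi(t^2)^d.$$

For the relevant $\alpha\in\{\alpha_1,\alpha_2\}$, we will find $\rho>1$ and $0<z\le0.6$ such that
$$\rho^d\alpha(d)(1+z)^{2d-2}\le z\tag{2}$$
for every permitted number of occurrences $d$. Lemma 2.1 with $a_v=\rho^{occ(v)}\alpha(occ(v))$ then bounds the expected count by $2n\rho^{-L}$. Taking $L=\lceil\log_\rho(2n^6)\rceil$ finishes the proof.

*Part (i) with $\varepsilon\ge0.9$.* Here $\beta<0.436$. Take $z=0.5$ and $\rho=1.01$. Then $\rho\beta<z$ and $\rho\beta(1+z)^2<1$, which gives (2) for all $d\ge1$.

*Part (ii) with $\varepsilon\ge0.96$.* Here $\delta\le0.02$. Take $t=0.3$, $z=0.6$ and $\rho=1.01$. We have $\alpha_2(1)=(1-\delta)t+\delta/t^2<0.52$, which settles $d=1$. Also $\psi(t)<0.361$ and $\psi(t^2)<0.311$. For $d=2$, the left side of (2) is at most
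$$1.01^2\,(0.361^2+0.311^2)\,1.6^2<0.6.$$
Each further occurrence multiplies this bound by at most $1.01\cdot0.361\cdot1.6^2<1$.

*Small $\varepsilon$.* We have $\alpha_1(d)\le e^{-\varepsilon^2d/2}$. Hoeffding's lemma gives $\psi(e^{-\theta})\le e^{-\theta\varepsilon+\theta^2/2}$. The exponent equals $-4\varepsilon^2/9$ at both $\theta=2\varepsilon/3$ and $\theta=4\varepsilon/3$. Thus $t=e^{-2\varepsilon/3}$ gives $\alpha_2(d)\le2e^{-4\varepsilon^2d/9}$.

In both parts, then, $\alpha(d)\le2e^{-\kappa\varepsilon^2d}$ for a constant $\kappa$ with $\kappa c>2$. Choose $\gamma>0$ with $(\kappa-3\gamma)c>2$, and set $z=\gamma\varepsilon^2$ and $\rho=e^z$. For $d\ge c\,T(\varepsilon)$, the left side of (2) is at most
$$2e^{-(\kappa-3\gamma)\varepsilon^2d}\le2\varepsilon^{(\kappa-3\gamma)c},$$
which is at most $z$ for sufficiently small $\varepsilon$. □

*Proof of Lemma 2.4.* A *state* is a pair $(\sigma,\sigma')$ of assignments to a window $Q\supseteq U$. Its mass is $\nu(\sigma)\nu'(\sigma')$. Let $K\subseteq Q$ be the set on which the two assignments differ. Call the state *final* if $K$ is empty, if $K$ is large, or if $K$ is small and $Q=\Gamma(K)$.

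Start with all states on $Q=U$. Repeatedly replace a non-final state by all of its extensions to $\Gamma(K)$.

Throughout, $K$ is either empty, or connected with $Q\subseteq\Gamma(K)$. This holds initially because the variables of $U$ are pairwise adjacent. It is preserved because every new disagreement is adjacent to an old one. In a non-final state, $K$ is therefore small, and $\Gamma(K)$ is a window strictly containing $Q$. So the process is well defined and terminates.

By consistency of the marginals, each replacement preserves mass. Hence
$$\mathbb E_\nu F-\mathbb E_{\nu'}F=\sum_{\text{final states reached}}\nu(\sigma)\nu'(\sigma')\big(F(\sigma)-F(\sigma')\big).$$
The path to a final state with disagreement set $K$ passes through the windows
$$Q_0=U,\qquad Q_{j+1}=\Gamma(K\cap Q_j).\tag{3}$$
In particular, its window is determined by $K$, and no state is reached twice. We treat the three kinds of final state in turn.

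*$K$ is empty.* These states contribute zero.

*$K$ is small.* Such a state is a pair $(\sigma,\sigma^K)$ on $\Gamma(K)$, where $K$ meets $U$. Conversely, every such pair is reached. Along (3), the sets $K\cap Q_j$ are small, and by connectedness of $K$ they grow until they equal $K$. These states contribute exactly (1).

*$K$ is large.* Fix $K$. All these states lie on one window $Q\supseteq K$, so $K$ is a large window. Each has $\mathrm{sc}_\sigma(K)=-\mathrm{sc}_{\sigma'}(K)$, so one of the two scores is nonpositive. By a union bound in the probability space $\nu_Q\otimes\nu'_Q$, their total mass is at most
$$\Pr_{\nu_K}[\mathrm{sc}_\sigma(K)\le0]+\Pr_{\nu'_K}[\mathrm{sc}_{\sigma'}(K)\le0].$$
Summing over $K$ gives at most $\mathrm{bad}(\nu)+\mathrm{bad}(\nu')$. Since $|F(\sigma)-F(\sigma')|\le1$, the lemma follows. □

*Proof of Corollary 2.5.* The point mass $\nu'$ at $\hat x$ has $\mathrm{bad}(\nu')=0$, so the maximum is at least $g(\hat x)$.

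Let $\mathrm{bad}(\nu)=0$, and put $p_K=\nu(\hat x^K|_{\Gamma(K)})\ge0$. Lemma 2.4 now has no error term. By rescaling and summing over terms, every clause-local $F$ satisfies
$$\mathbb E_\nu F-F(\hat x)=\sum_{K\text{ small}}p_K\big(F(\hat x^K)-F(\hat x)\big).$$
For $F=g$, every summand is nonpositive, which proves the first claim. If $\hat x$ is the only maximizer and $\nu$ is optimal, then every $p_K$ is zero. Taking $F(x)=x_v$ proves the second claim. □

*Proof of Corollary 2.6.* Apply Lemma 2.4 with $U=\{i\}$ and $F$ the indicator of $x_i=1$. By (P1), it suffices to show that (1) vanishes. Its terms for $\sigma$ and $\sigma^K$ cancel provided that
$$\nu(\sigma)\nu'(\sigma^K)=\nu(\sigma^K)\nu'(\sigma).$$
Suppose that $K$ contains some $j<i$, or that flipping $K$ changes $f_\phi$. By (P2) or (P3), one of $\sigma,\sigma^K$ then has probability zero under both $\nu$ and $\nu'$, so both sides vanish. Otherwise, (P3) shows that both sides equal $r^{-\mathrm{sc}_\sigma(K)}\nu(\sigma)\nu'(\sigma)$. □

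## D Hardness of Exact Max-E3SAT with Clause Advice

Randomized ETH states that, for some constant $a>0$, no bounded-error algorithm solves 3SAT on $n$ variables in time $O(2^{an})$. We use the following standard consequence.

**Theorem D.1** (Impagliazzo et al., 2001; Johnson & Szegedy, 1999). *Under randomized ETH, there is $\zeta>0$ such that no algorithm running in time $O(2^{\zeta N})$ finds a maximum independent set with probability at least $1/2$ in every $N$-vertex graph of maximum degree at most $3$.*

Let $d$ be a sufficiently large constant, and let $q=2h+1$ be the largest odd integer not exceeding $d/112$.

### D.1 The Formula

**Lemma D.2.** *Let $G$ be a nonempty graph of maximum degree at most $3$, with vertex weights $\omega_u\in\{2,3\}$. In polynomial time one can construct an unweighted Max-E3SAT formula with one block of $q$ variables per vertex, and some auxiliary variables, such that:*

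1. *Every variable occurs at least $d$ times, and every block variable occurs at most $d+7$ times.*
2. *An assignment is optimal if and only if it* encodes *a maximum-weight independent set $I$, meaning that each block $u$ has exactly $h+\mathbf 1[u\in I]$ true variables.*
3. *$OPT$ equals the weight of $I$ plus an integer known from the construction.*

*Proof.* For an integer vector $b$, define
$$H(b)=\sum_u\omega_ub_u-4\sum_{uv\in E(G)}b_ub_v-22\sum_ub_u(b_u-1).$$
Let $\bar b$ be the nearest $0/1$ vector to $b$, and let $e=b-\bar b$. Since $e$ is integral,
$$|e_u|\le e_u^2\le b_u(b_u-1),\qquad |b_ub_v-\bar b_u\bar b_v|\le\tfrac32(e_u^2+e_v^2).$$
Therefore $H(b)-H(\bar b)\le(3+18-22)\sum_ue_u^2$, and every maximizer is a $0/1$ vector. If such a vector selects both ends of an edge, removing one end increases $H$. So the maximizers are exactly the indicators of maximum-weight independent sets.

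Let $s_u$ be the sum of the $\pm1$ variables in block $u$. Substitute $b_u=(1+s_u)/2$, which is the number of true variables in the block minus $h$. Up to an additive constant,
$$2H=\sum_u(\omega_u-2\deg u)s_u-2\sum_{uv\in E(G)}s_us_v-11\sum_us_u^2.$$
After using $x_i^2=1$, this is a multilinear quadratic polynomial with integer coefficients. The coefficients of the monomials containing any one variable have total absolute value at most $4+6q+22(q-1)\le28q$. Thus $H$ is a constant plus a sum of terms $\lambda/2$ and $\lambda\lambda'/2$, where $\lambda,\lambda'$ are literals and each variable appears in at most $28q$ terms.

Represent each term using its own private auxiliary variables.

- For $\lambda/2$, use the four clauses $(\lambda\vee\pm y\vee\pm y')$. Exactly $7/2+\lambda/2$ of them are satisfied.
- For $\lambda\lambda'/2$, use the four clauses $(\lambda\vee\bar\lambda'\vee\pm y)$ and $(\bar\lambda\vee\lambda'\vee\pm y)$. Exactly $7/2+\lambda\lambda'/2$ of them are satisfied.

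Every variable now occurs between $4$ and $112q\le d$ times.

Finally, introduce $\lceil(d-4)/8\rceil$ new pairs of variables. For each old variable with $o$ occurrences and each $j\le\lceil(d-o)/8\rceil$, add all eight clauses on that variable and the $j$th pair. This adds a constant to the objective and brings the old variable to between $d$ and $d+7$ occurrences. Every new pair is used by every private variable. There are at least $22\binom q2\ge d$ private variables, so the new variables also occur at least $d$ times. □

### D.2 Hiding a Bit in a Block

Let $P_+$ and $P_-$ be the distributions of a variable's advice given its two possible values. Their *overlap* is $\sum_y\min(P_+(y),P_-(y))$.

**Lemma D.3.** *Suppose that the variables of a block receive independent advice, each with overlap at least $p$, where $0<p\le1/4$. For $b\in\{0,1\}$, let $\Pi_b$ be the distribution of the block's advice when the block is uniformly random with $h+b$ true variables. The total variation distance between $\Pi_0$ and $\Pi_1$ is $O(1/\sqrt{pq})$.*

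*Proof.* Write $P_\pm=pP+(1-p)P'_\pm$ for probability distributions $P,P'_+,P'_-$. The advice can then be generated from a copy of the block in which each variable is erased independently with probability $p$. It suffices to bound the distance for this erased copy.

Condition on the erased set, and let $a$ be its size. Put $M_k=\binom{k}{\lfloor k/2\rfloor}=\Theta(2^k/\sqrt{k+1})$, so that $\binom qh=\binom q{h+1}=M_q$. A given visible string with $j$ true entries has probability $\binom a{h+b-j}/M_q$. The conditional distance is therefore
$$\frac1{2M_q}\sum_j\binom{q-a}{j}\left|\binom a{h-j}-\binom a{h+1-j}\right|\le\frac{M_{q-a}M_a}{M_q}.$$
Here we used that, by unimodality, the absolute differences of consecutive coefficients $\binom a\cdot$ sum to $2M_a$.

For $pq/2\le a\le q/2$, this bound is $O(1/\sqrt{pq})$. By Chebyshev's inequality, $a$ lies outside this range with probability at most $4/(pq)$. The lemma follows, since it is trivial when $pq<1$. □

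We now bound the overlap of Clause Advice. Let $d=\lceil c\,T(\varepsilon)\rceil$ with $0<c<4$, and consider a variable with $d'\le d+7$ occurrences. An advice string with sum $s$ has probability
$$2^{-d'}(1-\varepsilon^2)^{d'/2}\,r^{\pm s/2}$$
under $P_\pm$. At least three quarters of all strings have $|s|\le2\sqrt{d'}$, and $r\le e^{3\varepsilon}$ for $\varepsilon\le1/2$. Lemma D.3 therefore applies with
$$p=\tfrac14(1-\varepsilon^2)^{(d+7)/2}e^{-3\varepsilon\sqrt{d+7}}=\varepsilon^{c/2+o(1)}.$$
Since $q=\varepsilon^{-2+o(1)}$ and $c<4$,
$$pq\to\infty\qquad\text{as }\varepsilon\to0.\tag{4}$$

For Label Advice and Variable Subset Advice, the overlap is $1-\varepsilon$ regardless of $d$. In these models we fix $\varepsilon<1$, take $p=\min(1/4,1-\varepsilon)$, and obtain $pq\to\infty$ by increasing $d$.

### D.3 The Reduction

*Proof of Theorem 1.4.* Let $\zeta$ be as in Theorem D.1, and let $H_2$ denote binary entropy. Choose an odd constant $k$ such that $\gamma=10e^{-k/18}$ satisfies $\gamma<1/2$ and $H_2(\gamma)<\zeta/3$. Then choose a rational $\eta\in(0,1)$ with $10k\eta<\zeta/3$.

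By Section D.2, in each of the three models we may assume that $\Pi_0$ and $\Pi_1$ are at distance at most $\eta$ in every block. Hence
$$\Pi_b=(1-\eta)\Pi+\eta\,\Pi'_b,$$
where $\Pi$ does not depend on $b$. These distributions have constant-size support and rational probabilities, so they can be computed and sampled efficiently.

This gives a way to simulate advice. Draw a set $R$ containing each vertex independently with probability $\eta$. For a block outside $R$, sample from $\Pi$. For a block $u\in R$, sample from $\Pi'_{\mathbf 1[u\in I]}$. Give the auxiliary variables uniformly random values and generate their advice directly.

Averaged over $R$, the result is exactly the advice for a uniformly random assignment encoding $I$. The simulation uses only $I\cap R$. Below we try all possibilities for this intersection, always stopping the assumed algorithm at its time bound.

**Task (b).** Given $G$, build the formula with $\omega\equiv2$. Since $\binom qh=\binom q{h+1}$, all maximum independent sets have equally many encodings. A uniformly random optimal assignment is thus a uniformly random encoding of a uniformly random maximum independent set $I$.

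Draw $R$, and give up if $|R|>10\eta N$. For every subset of $R$, simulate the advice with that subset in place of $I\cap R$, and run the assumed algorithm. Return the largest independent set encoded by any output.

One of the subsets is correct, so the success probability is at least $2/3-1/10>1/2$. The time is $2^{10\eta N}\mathrm{poly}(N)$, contradicting Theorem D.1.

**Task (a).** A claimed optimal value cannot be checked directly, so we use the values to build an independent set. Number the vertices $1,\dots,N$. Let $I$ be the maximum independent set with the lexicographically largest indicator vector.

Suppose that $J=I\cap\{1,\dots,j-1\}$ is known. If $j$ has a neighbor in $J$, then $j\notin I$. Otherwise, let $G_j$ be the subgraph induced by the vertices $u\ge j$ that have no neighbor in $J$. The set $I\setminus J$ is a maximum independent set of $G_j$, and it contains $j$ whenever some maximum independent set of $G_j$ does.

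Give $j$ weight $3$ and all other vertices weight $2$. Then $I\setminus J$ has maximum weight, and this weight is odd exactly when $j\in I$. The optimal value of the corresponding formula therefore decides whether $j\in I$.

Draw independent sets $R_1,\dots,R_k$ as above, and let $R$ be their union. Also fix independent random coins for every pair $(j,i)$ with $j\le N$ and $i\le k$. At step $j$, run the assumed algorithm $k$ times and take the majority decision. Run $i$ uses advice simulated from $R_i$, and the coins for $(j,i)$.

Let $W^*$ be the set of steps at which this decision is wrong when the correct $J$ and $I\cap R$ are supplied. For each fixed $j$, the $k$ runs are then independent, and each is correct with probability at least $2/3$. By Hoeffding's inequality, $\Pr[j\in W^*]\le e^{-k/18}$. Two applications of Markov's inequality show that, with probability at least $0.8$,
$$|W^*|\le\gamma N\qquad\text{and}\qquad|R|\le10k\eta N.$$

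Give up if $R$ is larger than this. Otherwise, enumerate all guesses for $I\cap R$ and all sets $W\subseteq\{1,\dots,N\}$ of size at most $\gamma N$. For each pair, perform the $N$ steps with the fixed coins, reversing the majority decision at the steps in $W$. Every pair produces an independent set, and we return the largest.

By induction on $j$, the correct guess together with $W=W^*$ produces $I$. The total time is
$$2^{(10k\eta+H_2(\gamma))N}\mathrm{poly}(N)=O(2^{\zeta N}),$$
again contradicting Theorem D.1. □
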